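\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{(#1\,|\,#2)}
\newcommand{\toW}{\overset{W_2}{\to}}
\newcommand{\bPsi}{\bar{\B\Psi}}
\newcommand{\bPhi}{\bar{\B\Phi}}
\newcommand{\bGam}{\bar{\B\Gamma}}
\newcommand{\bDel}{\bar{\B\Delta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of State Evolution for Multi-Layer AMP in Rotationally Invariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the analysis of ML-RI-GAMP, an approximate message passing (AMP) algorithm that estimates the input and the hidden layers of a network with rotationally invariant weights. Xu, Hou, Liang and Mondelli showed that its iterates follow a Gaussian state evolution, by extending a long induction of Fan. We give a short, self-contained proof of their theorem. To each multiplication by a weight matrix we attach a chain of vectors, defined by a linear recursion in the rectangular free cumulants, and we show that the whole chain is Gaussian at once. The iterates are linear combinations of chain vectors, and their covariance follows afterwards from the fact that a matrix and its transpose are adjoint. The argument imports no state evolution result, uses no combinatorics of partitions, and needs no separate treatment of singular covariances.
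\end{abstract}

\section{Introduction}

A network with $L$ layers turns a signal $\B x^1\in\R^{n_1}$ into an observation $\B y=\B x^{L+1}$ through
\begin{equation}\label{model}
\B g^\ell=\B A_\ell\B x^\ell,\qquad \B x^{\ell+1}=q^\ell(\B g^\ell,\B\epsilon^{\ell+1}),
\end{equation}
where $\ell$ ranges over $[L]=\{1,\ldots,L\}$. The matrices $\B A_\ell\in\R^{n_{\ell+1}\times n_\ell}$ and the entrywise maps $q^\ell$ are available to the statistician, while the noise vectors $\B\epsilon^{\ell+1}$ are not. The task is to recover $\B x^1,\ldots,\B x^L$ from $\B y$.

Approximate message passing (AMP) \cite{DMM} is attractive for this task because a deterministic recursion, the state evolution, gives the limiting law of its iterates \cite{Bolt,BM}. Gaussian weights are covered by \cite{Manoel,GB}. For rotationally invariant weights, one option is orthogonal or vector AMP \cite{MaPing,RSF,Take,Pandit}. Another is to keep the form of Gaussian AMP and to build the Onsager correction from free cumulants \cite{OCW,Fan,VKM}. Xu, Hou, Liang and Mondelli \cite{XHLM} take the second option for the model \eqref{model}. They call the algorithm multi-layer rotationally invariant generalized AMP (ML-RI-GAMP), and their main theorem is its state evolution.

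The proof in \cite{XHLM} is an induction on eight statements, which tracks four families of matrices built from partial moment coefficients. Its main computations are taken from \cite[App.~B]{Fan}, which is over twenty pages long. Two later works give other proofs of Fan's theorem for a single symmetric matrix. Gorini, Jones, Kunisky and Pesenti \cite{GJKP} use diagram expansions, for polynomial denoisers. Liu and Ma \cite{LM} give the simplest argument we know of, and the one closest to ours. Following \cite{DSL}, they subtract from each denoiser its linear part. They then unfold the iteration into trace-free polynomials of the matrix applied to the residuals. Gaussianity comes from the state evolution theorem for long-memory orthogonal AMP, and a further calculation recovers Fan's form of the covariance.

In this paper, we prove the theorem of \cite{XHLM} from first principles, for any number of rectangular layers and with almost sure convergence. We keep the unfolding of \cite{LM} and simplify the two steps that follow it. First, we do not pass through a second algorithm and its state evolution. When a residual appears, we reveal at once every polynomial of the matrix that will ever be applied to it. The Haar matrices are then queried only in directions orthogonal to the past, so there is no conditional mean to compute. Second, we obtain the covariance directly in terms of cumulants, from the identity $\B A\B v\cdot\B v'=\B v\cdot\B A^T\B v'$.

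Our polynomials are rectangular versions of those in \cite[Prop.~1]{LM}. The latter are the free Appell polynomials \cite{Ansh}, whose recursion is Voiculescu's operator model of the $R$-transform \cite{Voic}. \c{C}akmak and Opper \cite{CO} use their generating function to study a linear dynamics. Revealing a Haar matrix one vector at a time is standard \cite{RSF,Take,Lu}; see \cite{CYFCL} for a Gram--Schmidt version.

\section{ML-RI-GAMP algorithm}

Iteration $t\ge1$ computes $(\B s_t^\ell,\B x_t^\ell)$ for $\ell=L,\ldots,1$, and then $(\hat{\B x}_t^\ell,\B r_t^\ell)$ for $\ell=1,\ldots,L$. The linear updates are
\begin{equation}\label{eq:lin}
\begin{aligned}
\B x_t^\ell&=\B A_\ell^T\B s_t^\ell-\sum_{i=1}^{t-1}\beta_{ti}^\ell\hat{\B x}_i^\ell,\\
\B r_t^\ell&=\B A_\ell\hat{\B x}_t^\ell-\sum_{i=1}^{t}\alpha_{ti}^\ell\B s_i^\ell .
\end{aligned}
\end{equation}
With $\B x_{1:t}=(\B x_1,\ldots,\B x_t)$, the denoisers act row-wise as
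\begin{equation}\label{eq:den}
\begin{gathered}
\hat{\B x}_t^\ell=f_t^\ell(\B x_{1:t}^\ell,\B r_{1:t}^{\ell-1}),\\
\B s_1^\ell=h_1^\ell(\B x_1^{\ell+1}),\qquad
\B s_{t+1}^\ell=h_{t+1}^\ell(\B r_{1:t}^\ell,\B x_{1:t}^{\ell+1}).
\end{gathered}
\end{equation}
The function $f_t^1$ has no $\B r$ arguments, and $h_t^L$ takes $\B y$ in place of its $\B x$ arguments.

To define the Onsager coefficients, fix a layer and drop its index. Let $m_{2k}=n_{\ell+1}^{-1}\tr(\B A\B A^T)^k$ and $M(z)=\sum_{k\ge1}m_{2k}z^k$. The rectangular free cumulants $\kappa_{2k}$ \cite{BG} are defined by the identity of formal series
\begin{equation}\label{eq:cum}
M(z)=\sum_{k\ge1}\kappa_{2k}\big[z(1+M(z))(1+\delta M(z))\big]^k,
\end{equation}
where $\delta=\delta_\ell=\lim n_{\ell+1}/n_\ell$. Write $\langle\cdot\rangle$ for the average of the entries of a vector. Let $\Psi_{ti}=\langle\partial_{x_i}f_t\rangle$ and $\Phi_{ti}=\langle\partial_{r_i}h_t\rangle$, with the derivatives evaluated at the arguments in \eqref{eq:den}. Thus $\B\Psi$ is lower triangular and $\B\Phi$ is strictly lower triangular. Then $\alpha_{ti}$ and $\beta_{ti}$ are the $(t,i)$ entries of
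\begin{equation}\label{eq:M}
\begin{aligned}
\B M^\alpha&=\sum_{j\ge0}\kappa_{2(j+1)}\B\Psi(\B\Phi\B\Psi)^j,\\
\B M^\beta&=\delta\sum_{j\ge0}\kappa_{2(j+1)}\B\Phi(\B\Psi\B\Phi)^j.
\end{aligned}
\end{equation}
Each entry is a finite sum. In \cite{XHLM}, $\B\Psi$ and $\B\Phi$ have one more row and column, placed first. By triangularity, these do not affect $\alpha_{ti}$ and $\beta_{ti}$.

\section{State evolution of ML-RI-GAMP}

\subsection{Model assumptions}\label{sec:ass}

All limits are almost sure, as $n_1\to\infty$. We write $(\B v_1,\ldots,\B v_d)\toW(V_1,\ldots,V_d)$ if the empirical law of the rows converges in Wasserstein-2 distance. This amounts to weak convergence together with convergence of second moments. It is also equivalent to the convergence of the averages of all pseudo-Lipschitz functions of order 2, that is, those with $|\psi(v)-\psi(v')|\le C\|v-v'\|(1+\|v\|+\|v'\|)$ \cite[Def.~6.8, Thm.~6.9]{Vil}. We work under the assumptions of \cite{XHLM}.

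\begin{itemize}
\item[(A1)] $\B A_\ell=\B O_\ell^T\B\Lambda_\ell\B Q_\ell$ with $\B\Lambda_\ell$ rectangular diagonal, and $\delta_\ell\in(0,\infty)$. The orthogonal matrices $\B O_\ell,\B Q_\ell$ are Haar distributed. They are independent of one another and of the singular values, the signal and the noise. The singular values stay bounded, and their empirical law has a deterministic limit.
\item[(A2)] $\B x^1\toW X^1$ and $\B\epsilon^{\ell+1}\toW\epsilon^{\ell+1}$.
\item[(A3)] The maps $f_t^\ell$, $h_t^\ell$ and $q^1,\ldots,q^{L-1}$ are Lipschitz, where $h_t^L$ is regarded as a function of $(r,g,\epsilon)$ through $y=q^L(g,\epsilon)$. The derivatives in \eqref{eq:aux} below are continuous at almost every point, under the state evolution law.
\end{itemize}

A derivative of a Lipschitz function always means a fixed bounded Borel version of its Lebesgue-a.e.\ derivative. By (A1), $m_{2k}$ and $\kappa_{2k}$ have limits $\bar m_{2k}$ and $\bar\kappa_{2k}$, which again satisfy \eqref{eq:cum}.

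We have spelled out two points on which the proof in \cite{XHLM} relies. Compact support of the spectrum is used there as a bound on $\|\B A_\ell\|$, in the proof of its Lemma~3. The regularity of $q^\ell$ is required by its Assumption~1(d). Neither can simply be omitted. For $L=1$ and $h_1(y)=y$, the theorem fails if $q(g,\epsilon)=g$ and one singular value equals $n_1^{1/3}$, since $\|\B x_1\|^2/n_1$ is then unbounded. It also fails if $q(g,\epsilon)=\mathrm{sign}(g)$, since $\partial_gq=0$ a.e.\ although $\B x_1$ is correlated with the signal.

\subsection{Main result}

Take $X^1$, the variables $\epsilon^{\ell+1}$, and centered Gaussian sequences $(R_t^\ell)_{t\ge0}$ and $(W_t^\ell)_{t\ge0}$ for $\ell\in[L]$, all mutually independent. Set $G^\ell=R_0^\ell$ and
\[
X^{\ell+1}=q^\ell(G^\ell,\epsilon^{\ell+1}),\qquad X_t^\ell=\bar\mu_t^\ell X^\ell+W_t^\ell .
\]
For $t\ge1$, define $\hat X_t^\ell$ and $S_t^\ell$ by applying \eqref{eq:den} to these scalars, with $Y=X^{L+1}$. Put also $\hat X_0^\ell=X^\ell$ and $S_0^\ell=0$. In each layer, for $t,i\ge0$, let
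\begin{equation}\label{eq:aux}
\begin{aligned}
\bar\Psi_{ti}&=\E[\partial\hat X_t/\partial W_i],&\bar\Gamma_{ti}&=\E[\hat X_t\hat X_i],\\
\bar\Phi_{ti}&=\E[\partial S_t/\partial R_i],&\bar\Delta_{ti}&=\E[S_tS_i].
\end{aligned}
\end{equation}
The derivative in $R_0^\ell=G^\ell$ acts through $X^{\ell+1}$ by the chain rule; it is the one called $\partial_g$ in \cite{XHLM}. Let $\bar{\B M}^\alpha,\bar{\B M}^\beta$ be given by \eqref{eq:M} with bars on $\kappa,\B\Psi,\B\Phi$. The state evolution sets $\bar\mu_t=\bar M^\beta_{t0}$, and it gives $(R_t)$ and $(W_t)$ the respective covariances
\begin{align}
\bar{\B\Sigma}&=\sum_{i,j\ge0}(\bPsi\bPhi)^i\big[\bar\kappa_{2(i+j+1)}\bGam\notag\\
&\qquad+\bar\kappa_{2(i+j+2)}\bPsi\bDel\bPsi^T\big]\big((\bPsi\bPhi)^T\big)^j,\label{eq:Sigma}\\
\bar{\B\Omega}&=\delta\sum_{i,j\ge0}(\bPhi\bPsi)^i\big[\bar\kappa_{2(i+j+1)}\bDel\notag\\
&\qquad+\bar\kappa_{2(i+j+2)}\bPhi\bGam\bPhi^T\big]\big((\bPhi\bPsi)^T\big)^j.\label{eq:Omega}
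\end{align}
When the entries are evaluated in the order of the algorithm, each one involves only variables that are already defined. The matrices $\bar{\B\Sigma}_{t+1}$ and $\B\Omega'_{t+1}$ of \cite{XHLM} are the upper left corners of \eqref{eq:Sigma} and \eqref{eq:Omega}.\footnote{The sums defining $\B\Xi$ and $\B\Theta$ in \cite{XHLM} are printed as starting at $i=1$. They must start at $i=0$, as in \cite{VKM}, to agree with the value of $\bar{\B\Omega}_1$ given in \cite{XHLM}. We have also corrected evident index slips, such as the layer of the matrix in the initialization, the last argument $R_t^{\ell-1}$ of $f_t^\ell$, and the constant term of $M(z)$.}

\begin{theorem}[{\cite[Thm.~1]{XHLM}}]\label{thm:main}
Assume (A1)--(A3). Fix $t\ge1$, $\ell\in[L]$, and pseudo-Lipschitz functions $\psi:\R^{2t+1}\to\R$ and $\phi:\R^{2t+2}\to\R$ of order 2. Then, almost surely,
\begin{align*}
\langle\psi(\B x_{1:t}^\ell,\hat{\B x}_{1:t}^\ell,\B x^\ell)\rangle&\to\E[\psi(X_{1:t}^\ell,\hat X_{1:t}^\ell,X^\ell)],\\
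\langle\phi(\B r_{1:t}^\ell,\B s_{1:t+1}^\ell,\B g^\ell)\rangle&\to\E[\phi(R_{1:t}^\ell,S_{1:t+1}^\ell,G^\ell)].
\end{align*}
\end{theorem}

\subsection{Proof sketch}

Appendix~\ref{app:gen} writes any sequence of Onsager-corrected matrix multiplications as a single recursion, and Appendix~\ref{app:pfgen} proves its state evolution. We subtract from each input its linear part and attach a chain of vectors to the residual. The outputs are linear combinations of chain vectors (Lemma~\ref{lem:unfold}). By Stein's lemma, the new part of a residual is orthogonal to everything revealed so far in its layer, so a Haar matrix sends it to a fresh Gaussian vector. The definition of the cumulants makes the rest of the chain orthogonal to that vector (Lemma~\ref{lem:trace}). Rotating back, the rest of the chain is therefore fresh and Gaussian as well. Adjointness then gives the covariance (Lemma~\ref{lem:cov}). Appendix~\ref{app:pfmain} checks that ML-RI-GAMP is an instance of the recursion, and Appendix~\ref{app:useful} proves the elementary facts that we use.

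\section{Concluding remarks}

We have derived the state evolution of ML-RI-GAMP from Stein's lemma, the conditional law of a Haar matrix, and the definition \eqref{eq:cum}. Depth adds little to the proof, because different layers draw on disjoint sets of Gaussian vectors. The order in which the layers are visited plays no role either, so Theorem~\ref{thm:gen} also covers other update schedules.

\appendix

\subsection{General recursion}\label{app:gen}

We regard the spaces $\R^{n_1},\ldots,\R^{n_{L+1}}$ as distinct and mutually orthogonal. Each has a vector $\B\xi$ of side information, namely $\B x^1,\B\epsilon^2,\ldots,\B\epsilon^{L+1}$ in turn, with limit $\xi$. All vectors below have squared norm $O(n_1)$. We write $\B v\approx\B v'$ if $\|\B v-\B v'\|^2/n_1\to0$. This relation is preserved by row-wise Lipschitz maps and by matrices of bounded norm.

When a layer $\ell$ is understood, we set
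\[
(\cA\B v,\gamma(\B v))=
\begin{cases}
(\B A_\ell\B v,\,1),&\B v\in\R^{n_\ell},\\
(\B A_\ell^T\B v,\,\delta_\ell),&\B v\in\R^{n_{\ell+1}}.
\end{cases}
\]
We write $\bar\kappa_j$ for the cumulants of that layer, with $\bar\kappa_j=0$ for odd $j$.

The recursion has $N$ steps. Step $k$ has a prescribed layer $\ell$ and a prescribed direction: forward, from $\R^{n_\ell}$ to $\R^{n_{\ell+1}}$, or backward. Its input $\B u_k$ and its output $\B z_k$ satisfy
\begin{align}
\B u_k&=F_k\big(\B\xi,(\B z_i)_{i<k}\big),\label{eq:u}\\
\B z_k&\approx\cA\B u_k-\gamma(\B u_k)\sum_{a\ge1}\bar\kappa_{a+1}(D^a\B u)_k.\label{eq:z}
\end{align}
Here $F_k$ is Lipschitz, acts row-wise, and takes only the arguments that lie in the space of $\B u_k$. The notation $(D^a\B u)_k$ stands for $\sum_i(D^a)_{ki}\B u_i$.

The deterministic matrix $D$ is defined along with the state evolution. Let $(Z_k)$ be a centered Gaussian vector independent of the side variables, and let $U_k=F_k(\xi,(Z_i)_{i<k})$. For steps $k$ and $i$ of the same layer, put
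\begin{align*}
D_{ki}&=\E[\partial U_k/\partial Z_i]&&\text{(opposite directions, $i<k$)},\\
C_{ki}&=\E[U_kU_i]&&\text{(same direction)}.
\end{align*}
All other entries are zero. The covariance is
\begin{equation}\label{eq:cov}
\E[Z_kZ_{k'}]=\gamma(\B u_k)\sum_{a,b\ge0}\bar\kappa_{a+b+2}\big[D^aC(D^T)^b\big]_{kk'}.
\end{equation}
It vanishes unless $k$ and $k'$ have the same layer and direction. For $k'\le k$, the right side depends only on the law of $(Z_i)_{i<k}$, so this is a recursive definition.

\begin{theorem}\label{thm:gen}
Assume (A1) and (A2), and suppose that the derivatives $\partial_{z_i}F_k$ are continuous at almost every value of $(\xi,(Z_i)_{i<k})$. Then \eqref{eq:cov} is positive semidefinite at every step. For any vectors satisfying \eqref{eq:u}--\eqref{eq:z}, the vectors $\B\xi,\B u_k,\B z_k$ that lie in a given space converge jointly in $W_2$ to the corresponding $\xi,U_k,Z_k$.
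\end{theorem}

Only the derivatives that enter $D$ need to satisfy the continuity condition, and the proof uses no others.

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:pfgen}

For $\B v\in\R^{n_p}$, write $\ip{\B v}{\B v'}=\lim\B v\cdot\B v'/n_p$ when the limit exists, and write $\B v\perp\B v'$ when it is zero. The \emph{span} of some vectors consists of all vectors that are $\approx$ a linear combination of them with constant, nonrandom coefficients.

In a given layer, the \emph{chain} of a vector $\B e$ is defined by $\B e^{(0)}=\B e$ and
\begin{equation}\label{eq:chain}
\B e^{(j+1)}=\cA\B e^{(j)}-\gamma(\B e^{(j)})\sum_{a\ge1}\bar\kappa_{a+1}\B e^{(j-a)},\quad j\ge0,
\end{equation}
with $\B e^{(j)}=0$ for $j<0$. The chain is linear in $\B e$ and alternates between the two spaces of the layer. The \emph{residual} of step $k$ is
\[
\B e_k=\B u_k-(D\B z)_k,
\]
and its chain is formed in the layer of step $k$. We begin with three algebraic facts about chains.

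\begin{lemma}\label{lem:unfold}
For every $k$ and every $a\ge0$,
\[
\B z_k\approx\sum_{j\ge0}(D^j\B e^{(j+1)})_k,\quad
(D^a\B u)_k\approx\sum_{j\ge0}(D^j\B e^{(j-a)})_k .
\]
\end{lemma}

\begin{proof}
Let $\B u'=\sum_jD^j\B e^{(j)}$ and $\B z'=\sum_jD^j\B e^{(j+1)}$. Shifting $j$ gives $\B u'=\B e+D\B z'$ and $D^a\B u'=\sum_jD^j\B e^{(j-a)}$. If $(D^j)_{ki}\ne0$, then $\B e_i^{(j)}$ has the same layer and space as $\B u_k$. Multiplying \eqref{eq:chain} by $D^j$ and summing thus shows that $(\B u',\B z')$ satisfies \eqref{eq:z}. The pair $(\B u,\B z)$ also satisfies \eqref{eq:z} and $\B u=\B e+D\B z$. As $D$ is strictly lower triangular, we get in turn $\B u_1\approx\B u_1'$, $\B z_1\approx\B z_1'$, $\B u_2\approx\B u_2'$, and so on.
\end{proof}

\begin{lemma}\label{lem:trace}
On either space of a layer, $\B e^{(2j)}=p_j(\cA^2)\B e$ for fixed polynomials $p_j$. For $j\ge1$, the normalized trace of $p_j(\cA^2)$ on that space tends to zero.
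\end{lemma}

\begin{proof}
Put $\gamma=\gamma(\B e)$ and $\gamma'=\delta/\gamma$, so that $\{\gamma,\gamma'\}=\{1,\delta\}$. Let $c=\sum_{k\ge1}\bar\kappa_{2k}x^k$. By \eqref{eq:chain}, $\B e^{(2j)}=p_j(\cA^2)\B e$ and $\B e^{(2j+1)}=\cA\tilde p_j(\cA^2)\B e$, where the formal series $P=\sum_jp_j(\lambda)x^j$ and $\tilde P=\sum_j\tilde p_j(\lambda)x^j$ solve
\[
(1+\gamma c)\tilde P=P,\qquad(1+\gamma'c)P=1+x\lambda\tilde P.
\]
Hence
\[
P=\frac{1}{(1+\gamma'c)(1-\lambda z)},\qquad z=\frac{x}{(1+c)(1+\delta c)}.
\]
For $k\ge1$, the normalized trace of $\cA^{2k}$ on the space of $\B e$ tends to $\gamma'\bar m_{2k}$. The limiting normalized trace of $P$ is therefore $(1+\gamma'\bar M(z))/(1+\gamma'c)$, where $\bar M(z)=\sum_{k\ge1}\bar m_{2k}z^k$. Make the invertible substitution $x=y(1+\bar M(y))(1+\delta\bar M(y))$. Then \eqref{eq:cum} gives $c=\bar M(y)$, so $z=y$ and the ratio equals $1$.
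\end{proof}

\begin{lemma}\label{lem:cov}
Consider the chains of $\B e$ and $\B d$ in one layer, up to index $K$. Suppose that their inner products exist, and that $\B e\perp\B d^{(j)}$ for $1\le j\le K$. Then, for $i,j\ge0$ with $i+j+2\le K$,
\[
\ip{\B e^{(i+1)}}{\B d^{(j+1)}}=\gamma(\B e^{(i)})\!\sum_{a,b\ge0}\!\bar\kappa_{a+b+2}\ip{\B e^{(i-a)}}{\B d^{(j-b)}}.
\]
\end{lemma}

\begin{proof}
Define
\[
H(i,j)=\lim\frac{\B e^{(i)}\cdot\B d^{(j)}}{n_{\ell+1}}-\sum_{a,b\ge1}\bar\kappa_{a+b}\ip{\B e^{(i-a)}}{\B d^{(j-b)}}.
\]
In the space of $\B e^{(i+1)}$ we have $\ip{\B v}{\B v'}=\gamma(\B e^{(i)})\lim\B v\cdot\B v'/n_{\ell+1}$. So the claim is that $H(i+1,j+1)=0$, and \eqref{eq:chain} gives
\begin{multline*}
H(i+1,j)=\lim\frac{\cA\B e^{(i)}\cdot\B d^{(j)}}{n_{\ell+1}}\\
-\sum_{a,b\ge0}\bar\kappa_{a+b+1}\ip{\B e^{(i-a)}}{\B d^{(j-b)}},
\end{multline*}
where the terms with $b=0$ come from the sum in \eqref{eq:chain}. Since $\cA$ is self-adjoint, the right side is symmetric in $(\B e,i)$ and $(\B d,j)$. Hence $H(i+1,j)=H(i,j+1)$ for $0\le i,j<K$. Iterating, we obtain $H(i+1,j+1)=H(0,i+j+2)=0$.
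\end{proof}

We now turn to the Haar matrices, which we reveal at finitely many vectors. At each stage we hold a $\sigma$-field $\cF$ (one for each $n_1$) and, for each Haar matrix $\B O$, a list of pairs $(\B v,\B O\B v)$. We say that $\B O$ is \emph{exposed} at $\B v$, and that $\B O^T$ is exposed at $\B O\B v$. We maintain the following property.

\begin{itemize}
\item[(E)] The pairs are $\cF$-measurable. The vectors $\B v$ in a list are orthogonal, with squared norm equal to their dimension. Given $\cF$, the $2L$ Haar matrices are independent, and each is uniform among the orthogonal matrices that fit its list.
\end{itemize}

Initially the lists are empty, and $\cF$ is generated by the side information and the singular values. A vector is \emph{known} if it is $\approx$ an $\cF$-measurable one. A \emph{fresh} vector is an $\mathcal N(0,\B I)$ vector that is independent of the current $\cF$ and is then added to it.

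\begin{lemma}\label{lem:haar}
Let $\B O$ be one of the Haar matrices or its transpose. Let $\B v_1,\ldots,\B v_d$ be known vectors with deterministic inner products $\ip{\B v_i}{\B v_j}$, each $\perp$ to all vectors at which $\B O$ is exposed. Then, keeping (E), we can expose $\B O$ at further vectors in the span of the $\B v_i$, so that every $\B O\B v_i$ lies in the span of new fresh vectors, one for each new exposure.
\end{lemma}

\begin{proof}
Apply Gram--Schmidt for $\ip{\cdot}{\cdot}$ and discard the null vectors, which are $\approx0$. The resulting vectors can be treated one after the other, so it suffices to consider a single $\B v\in\R^n$ with $\ip{\B v}{\B v}=1$. Take an $\cF$-measurable representative, project out the exposed vectors, and rescale to norm $\sqrt n$. The result is $\approx\B v$, and we call it $\B v$ again. (For the finitely many $n_1$ at which the projection vanishes, choose any admissible vector.)

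Let $\B P$ project onto the orthogonal complement of the listed images. By (E), given $\cF$, the vector $\B O\B v$ is uniform on the sphere of radius $\sqrt n$ in the range of $\B P$. Take $\B\eta\sim\mathcal N(0,\B I)$ independent of everything else. Then
\[
\B\zeta=\frac{\|\B P\B\eta\|}{\sqrt n}\,\B O\B v+(\B I-\B P)\B\eta
\]
is $\mathcal N(0,\B I)$ given $\cF$. As $\B I-\B P$ has bounded rank, Lemma~\ref{lem:lln}(a) gives $\B\zeta\approx\B O\B v$. Add $(\B v,\B O\B v)$ to the list, and add $\B O\B v$ and $\B\eta$ to $\cF$. Property (E) persists, because a Haar matrix conditioned on the image of one vector is uniform among the orthogonal matrices with that image.
\end{proof}

Each fresh vector is assigned to the layer of the matrix that produced it. Theorem~\ref{thm:gen} is the case $k=N$ of the next lemma.

\begin{lemma}\label{lem:main}
For $0\le k\le N$, the exposures can be made so that:
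\begin{enumerate}[(a)]
\item for $i\le k$ and $1\le j\le2N$, the vector $\B e_i^{(j)}$ lies in the span of the fresh vectors of its layer;
\item $\B Q_\ell$ and $\B O_\ell$ are exposed only in the span of the vectors $\B e_i^{(j)}$ of layer $\ell$ with $i\le k$ and $0\le j\le2N$;
\item Theorem~\ref{thm:gen} holds for the first $k$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
There is nothing to prove for $k=0$. Assume the claims for $k-1$, and let $\ell$ be the layer of step $k$. We take this step to be forward. For a backward step, exchange $\B Q_\ell$ with $\B O_\ell$ and transpose $\B\Lambda_\ell$.

\emph{Step 1: residuals are orthogonal to fresh vectors.}
By Lemma~\ref{lem:lln}(b), the side information and the fresh vectors of a space converge jointly to $\xi$ and independent standard Gaussians. By (a) and Lemma~\ref{lem:unfold}, each of $\B z_1,\ldots,\B z_{k-1}$ lies in the span of the fresh vectors of its own layer. For $i\le k$, the vectors $\B u_i$ and $\B e_i$ are thus $\approx$ Lipschitz functions of side information and fresh vectors. They are therefore known, and by Lemma~\ref{lem:lln}(c) all inner products among these vectors exist and are deterministic.

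Let $i\le k$ be a step of layer $\ell$. Let $\B\zeta$ be a fresh vector of layer $\ell$ in the space of $\B u_i$, drawn already or at any later stage. In the limit, $\xi$ and the outputs of other layers are independent of the Gaussians of layer $\ell$. Stein's lemma (Lemma~\ref{lem:stein}) and (c) then give
\[
\ip{\B\zeta}{\B u_i}=\sum_{p<i}D_{ip}\ip{\B\zeta}{\B z_p}.
\]
In other words, for all steps $i\le k$ of layer $\ell$,
\begin{equation}\label{eq:orth}
\B e_i\perp\text{every fresh vector of layer }\ell.
\end{equation}

\emph{Step 2: the new chain is Gaussian.}
Subtract from $\B e_k$ its projection, for $\ip{\cdot}{\cdot}$, onto the earlier forward residuals of layer $\ell$. Call the result $\B e$, and let $\sigma^2=\ip{\B e}{\B e}$. The chains of $\B e_k$ and $\B e$ differ by a linear combination of earlier chains of the layer. It is therefore enough to prove (a) and (b) with $\B e$ in place of $\B e_k$. If $\sigma=0$, the chain of $\B e$ is $\approx0$ and no exposure is needed. Suppose that $\sigma>0$.

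The vector $\B e$ is $\perp$ to every $\B e_i^{(j)}$ of layer $\ell$ with $i<k$ and $j\le 2N$. This holds by construction for $j=0$, and by (a) and \eqref{eq:orth} for $j\ge1$. By (b), Lemma~\ref{lem:haar} applies and gives $\B Q_\ell\B e\approx\sigma\B\zeta$ with $\B\zeta$ fresh. Let $\B B_j\B\zeta$ be the chain of $\B\zeta$ formed with $\B\Lambda_\ell$ in place of $\B A_\ell$. Then
\begin{equation}\label{eq:back}
\B e^{(j)}\approx
\begin{cases}
\sigma\B Q_\ell^T\B B_j\B\zeta,&j\text{ even},\\
\sigma\B O_\ell^T\B B_j\B\zeta,&j\text{ odd}.
\end{cases}
\end{equation}
The matrices $\B B_j$ are fixed polynomials in $\B\Lambda_\ell$ and $\B\Lambda_\ell^T$, so the vectors $\B B_j\B\zeta$ are known. By (A1) and Lemma~\ref{lem:lln}(a), they have deterministic inner products, and they are $\perp$ to every vector listed before $\B\zeta$ was drawn. The only further vector at which $\B Q_\ell^T$ or $\B O_\ell^T$ is exposed is $\approx\B\zeta$. For $j\ge1$ we have $\B B_j\B\zeta\perp\B\zeta$: for even $j$ this follows from Lemmas~\ref{lem:trace} and~\ref{lem:lln}(a), and for odd $j$ the spaces differ.

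We can thus apply Lemma~\ref{lem:haar} to the vectors $\B B_j\B\zeta$ with $1\le j\le2N$, using $\B Q_\ell^T$ for the even $j$ and $\B O_\ell^T$ for the odd $j$. By \eqref{eq:back}, this proves (a) and (b).

\emph{Step 3: the covariance.}
By (a) and Lemma~\ref{lem:unfold}, $\B z_k$ also lies in the span of the fresh vectors of its layer. So the outputs in each space have a centered, jointly Gaussian limit, independent of $\xi$ and across layers. The inputs converge jointly with them by Lemma~\ref{lem:lln}(c).

Let $k'\le k$ be a step of layer $\ell$. By (a) and \eqref{eq:orth}, Lemma~\ref{lem:cov} applies with $K=2N$ to any two residuals of this layer up to step $k$. Since $D^N=0$, Lemmas~\ref{lem:unfold} and~\ref{lem:cov} give
\begin{align*}
\ip{\B z_k}{\B z_{k'}}
&=\sum_{i,j<N}\sum_{p,p'}(D^i)_{kp}(D^j)_{k'p'}\ip{\B e_p^{(i+1)}}{\B e_{p'}^{(j+1)}}\\
&=\gamma(\B u_k)\sum_{a,b\ge0}\bar\kappa_{a+b+2}\ip{(D^a\B u)_k}{(D^b\B u)_{k'}}.
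\end{align*}
Within a layer, $\ip{\B u_p}{\B u_{p'}}=C_{pp'}$, so this is \eqref{eq:cov}. In particular, \eqref{eq:cov} is a limit of Gram matrices and is positive semidefinite. This proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:pfmain}

Put $\hat{\B x}_0^\ell=\B x^\ell$, $\B r_0^\ell=\B g^\ell$ and $\B s_0^\ell=\B w_0^\ell=0$. For $t\ge1$, put $\B w_t^\ell=\B x_t^\ell-\bar\mu_t^\ell\B x^\ell$. For $t=0,\ldots,T$, schedule the backward steps $\B s_t^\ell\mapsto\B w_t^\ell$ for $\ell=L,\ldots,1$, followed by the forward steps $\hat{\B x}_t^\ell\mapsto\B r_t^\ell$ for $\ell=1,\ldots,L$. Substitute
\[
\B x^{\ell+1}=q^\ell(\B r_0^\ell,\B\epsilon^{\ell+1}),\qquad\B x_t^\ell=\B w_t^\ell+\bar\mu_t^\ell\B x^\ell
\]
into \eqref{eq:den}. Every input then has the form \eqref{eq:u}. By (A3), $F_k$ is Lipschitz and the derivatives that enter $D$ are almost surely continuous.

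Within a layer, list the forward steps before the backward ones. Then
\[
D=\begin{pmatrix}0&\bPsi\\\bPhi&0\end{pmatrix},\qquad
C=\begin{pmatrix}\bGam&0\\0&\bDel\end{pmatrix}.
\]
Splitting \eqref{eq:cov} into the terms $(a,b)=(2i,2j)$ and $(a,b)=(2i+1,2j+1)$ gives \eqref{eq:Sigma} and \eqref{eq:Omega}. The two state evolutions therefore coincide. Equation \eqref{eq:z} becomes
\begin{equation}\label{eq:need}
\begin{aligned}
\B w_t&\approx\B A^T\B s_t-\sum_{i=0}^{t-1}\bar M^\beta_{ti}\hat{\B x}_i,\\
\B r_t&\approx\B A\hat{\B x}_t-\sum_{i=0}^{t}\bar M^\alpha_{ti}\B s_i.
\end{aligned}
\end{equation}

We check \eqref{eq:need} step by step. It is exact for $t=0$. For $t\ge1$, we have $\B s_0=0$ and $\bar M^\beta_{t0}\hat{\B x}_0=\bar\mu_t\B x$. By \eqref{eq:lin}, it thus suffices that $\beta_{ti}\to\bar M^\beta_{ti}$ for a backward step, or $\alpha_{ti}\to\bar M^\alpha_{ti}$ for a forward step, for $i\ge1$. These coefficients are polynomials in the cumulants and in averages of bounded, almost surely continuous functions of the side information and of \emph{earlier} outputs. They converge to the required limits by Theorem~\ref{thm:gen} for the earlier steps and Lemma~\ref{lem:lln}(c).

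Hence Theorem~\ref{thm:gen} applies to the whole schedule. Taking $T=t+1$ and using $\B x_i^\ell=\B w_i^\ell+\bar\mu_i^\ell\hat{\B x}_0^\ell$, we obtain both limits in Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Useful lemmas}\label{app:useful}

Both lemmas are standard, and we include their proofs.

\begin{lemma}\label{lem:lln}
Let $n$ be one of $n_1,\ldots,n_{L+1}$. Let $\B\zeta\sim\mathcal N(0,\B I_n)$ be independent of $\B B\in\R^{n\times n}$, $\B v\in\R^n$ and $\B V\in\R^{n\times d}$. Suppose that $\|\B B\|=O(1)$, $\|\B v\|^2=O(n)$ and $\B V\toW V$.
\begin{enumerate}[(a)]
\item $\B v\cdot\B\zeta/n\to0$ and $(\B\zeta\cdot\B B\B\zeta-\tr\B B)/n\to0$.
\item $(\B V,\B\zeta)\toW(V,\zeta)$, with $\zeta\sim\mathcal N(0,1)$ independent of $V$.
\item Let $\B V'\approx\B V$ column-wise. If $F$ is Lipschitz, then $(\B V',F(\B V'))\toW(V,F(V))$. If $\varphi$ is bounded, Borel, and continuous at almost every value of $V$, then $\langle\varphi(\B V')\rangle\to\E[\varphi(V)]$.
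\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale so that $\|\B B\|\le1$ and $\|\B v\|^2\le n$, condition on $(\B B,\B v)$, and diagonalize the symmetric part of $\B B$. Both quantities are sums of independent centered terms and have fourth moment $O(n^{-2})$. The Borel--Cantelli lemma applies.

(b) Let $\varphi$ be bounded and Lipschitz, and put $\bar\varphi(v)=\E[\varphi(v,\zeta)]$. The same fourth moment bound gives $\langle\varphi(\B V,\B\zeta)\rangle-\langle\bar\varphi(\B V)\rangle\to0$. A countable family of such $\varphi$ yields weak convergence, and the second moments converge by (a).

(c) The $W_2$ distance between two empirical laws is at most the root mean square distance between corresponding rows. Lipschitz maps act continuously on laws in $W_2$. The last claim is the portmanteau theorem.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $(\zeta,Z_1,\ldots,Z_d)$ be a centered Gaussian vector, possibly degenerate, independent of a square-integrable random vector $V$. Let $F$ be Lipschitz, with each $\partial_{z_p}F$ continuous at almost every value of $(V,Z)$. Then
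\[
\E[\zeta F(V,Z)]=\sum_{p=1}^d\E[\zeta Z_p]\,\E[\partial_{z_p}F(V,Z)].
\]
\end{lemma}

\begin{proof}
If $(V,Z)$ has a density, regress $\zeta$ on $Z$ and integrate by parts. In general, add $\tau$ times an independent standard Gaussian vector to $(V,Z)$. This creates a density and leaves $\E[\zeta Z_p]$ unchanged. Let $\tau\to0$ and use dominated convergence on both sides.
\end{proof}

\end{document}
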